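\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}

\title{Leave-subject-out calibration of the working covariance:\\
root-$n$ estimation with many sub-Gaussian covariates and no exogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the covariates of a longitudinal study respond to earlier outcomes, the standard advice is to use working independence. With $p$ covariates and $n$ subjects, this choice, like any other common working correlation fixed in advance, can have a bias of order $p/n$. We propose to set the working covariance of each subject equal to the identity minus that subject's block of the resulting hat matrix. The estimating equation then becomes an equation for the leave-subject-out residuals. Suppose that subjects are i.i.d., the number of visits is bounded, the covariates are sub-Gaussian, the errors have four moments, and $p/n$ is at most a small constant. We prove that every linear contrast of the population least squares coefficient is estimated at the root-$n$ rate, with no exogeneity assumption and no model for the mean or the correlation. The classical linear expansion holds whenever $p=o(n)$. For sub-Gaussian errors and a nondegenerate contrast, we also prove that the jackknife variance is asymptotically conservative and that the estimator is asymptotically normal. The limit has a shift of order at most $(p/n)^{3/2}$, which vanishes under a centering and weak concentration condition. With quadratic penalties, the results hold for the penalized population coefficient, with $p$ replaced by the effective degrees of freedom.
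\end{abstract}

\section{Introduction}

Since Liang and Zeger (1986), marginal regression models for longitudinal data have been fitted with a working correlation that need not be correct, and it has been asked how that matrix should be chosen. Xu and Huang (2012) approached the question through the leave-subject-out cross-validation (LsoCV) of Rice and Silverman (1991). They showed that the LsoCV score tracks the unweighted squared error loss for a wide range of working correlations. Their theory rests on two assumptions. The errors must have mean zero given the covariates at \emph{all} visits, and the leverage of each subject must tend to zero. This paper asks which working covariance should be used when both assumptions fail.

Let $Z_i=(X_i,y_i)$, $i=1,\ldots,n$, be independent and identically distributed. Here $y_i\in\mathbb R^m$ holds the responses of subject $i$, and the $m\times p$ matrix $X_i$ has rows $X_{ij}^T$. A missed visit is coded as a zero row with a zero response. For working covariances $W=(W_1,\ldots,W_n)$ and a nonrandom positive semi-definite penalty matrix $n\Lambda=\sum_k\lambda_kS_k$, the penalized weighted least squares estimator is
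\begin{equation}\label{est}
\hat\beta=G^{-1}\sum_{i=1}^nX_i^TW_i^{-1}y_i,\qquad
G=\sum_{i=1}^nX_i^TW_i^{-1}X_i+n\Lambda .
\end{equation}
The diagonal block of the hat matrix that belongs to subject $i$ is $A_{ii}(W)=X_iG^{-1}X_i^TW_i^{-1}$. In the rest of this section we take $\Lambda=0$.

The marginal model $E(y_{ij}\mid X_{ij})=X_{ij}^T\beta$ does not imply $E(y_i\mid X_i)=X_i\beta$. The latter typically fails when a treatment or an exposure reacts to an earlier response. Pepe and Anderson (1994) pointed out that a nondiagonal working correlation can then be inconsistent, whereas working independence remains valid. That protection is lost when $p$ is large. In an example with two visits, every common working correlation fixed in advance has a bias of order at least $p/n$ under one of two Gaussian designs (Theorem~\ref{thm:fail}). The root-$n$ rate then fails once $p\gg\sqrt n$, and consistency fails when $p$ is proportional to $n$.

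We propose to choose $W$ as the solution of
\begin{equation}\label{cal}
W_i=I-A_{ii}(W),\qquad i=1,\ldots,n,
\end{equation}
and call it the \emph{calibrated} working covariance. It depends on the covariates only and has no tuning parameter. Our main result, Theorem~\ref{thm:main}, assumes bounded $m$, sub-Gaussian covariates, errors with four moments, and $p\le\gamma_0n$ for a small constant $\gamma_0$. For every normalized contrast $v$, it shows that
\[
\sqrt n\,v^T(\hat\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^n v^T\{E(X_1^TX_1)\}^{-1}X_i^T(y_i-X_i\beta)+O_p\bigl(\sqrt{p/n}\bigr).
\]
The only link assumed between errors and covariates is the normal equation that defines $\beta$. Thus all $p$ covariates may react to the responses in an unknown way, and the linear model may be wrong. For sub-Gaussian errors and a nondegenerate contrast, Theorem~\ref{thm:clt} adds a normal limit and a conservative standard error over the same range of $p$. The limit has a shift of order at most $(p/n)^{3/2}$, and we give a condition under which the shift vanishes.

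Several lines of earlier work are related. Wang (2011) studied estimating equations for clustered binary data with a slowly growing $p$. Cattaneo, Jansson and Newey (2018) and Kline, Saggio and S{\o}lvsten (2020) allow $p$ proportional to $n$, but need the errors to have zero, or nearly zero, mean given the regressors. The bias that arises otherwise is a form of the bias found by Nickell (1981). Mikusheva and S{\o}lvsten (2025) analyzed and corrected it for time series with a structured linear feedback. Mikusheva, S{\o}lvsten and Jing (2025) treated clustered data in which a regressor of interest is not strictly exogenous and the many controls are. We need neither a model for the feedback nor a list of the exogenous covariates.

For $m=1$ the problem is inference in a misspecified linear regression, where least squares also meets a barrier at $p\asymp\sqrt n$. The bias corrections of Chang, Kuchibhotla and Rinaldo (2023) and Lin et al.\ (2024) move the barrier to about $n^{2/3}$; the former work under weaker tail conditions than ours. For related functionals, Liu et al.\ (2017) use $U$-statistics of growing order to come within logarithmic factors of $p=n$. To our knowledge, a root-$n$ rate for $p$ proportional to $n$ under tail conditions alone is new even for $m=1$. The nearest precedent for \eqref{cal} comes from randomized linear algebra. Derezi\'nski et al.\ (2021) reduce the bias of an inverse Gram matrix by a scalar factor, and Niu et al.\ (2025) reweight sampled rows using the leverage scores of the full matrix being sampled. Such population leverages are unknown here. Equation \eqref{cal} replaces them by quantities determined by the sample, and our main technical task is to control the dependence that this creates. We use leave-one-out expansions in the tradition of El Karoui et al.\ (2013).

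Section~\ref{sec:main} motivates the calibration and states the theorems. Section~\ref{sec:comp} shows how to solve \eqref{cal}. The proofs are in the Appendix.

\section{Leave-subject-out calibration}\label{sec:main}

Let $\hat\beta^{[-i]}$ be the estimator \eqref{est} computed without subject $i$, with the other $W_j$ unchanged. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Heuristic justification}

The identity behind the shortcut formula of Xu and Huang (2012, Lemma 3.1) is
\begin{equation}\label{short}
y_i-X_i\hat\beta=(I-A_{ii})(y_i-X_i\hat\beta^{[-i]}).
\end{equation}
The normal equation for \eqref{est} can therefore be written as
\[
\sum_{i=1}^nX_i^TW_i^{-1}(I-A_{ii})(y_i-X_i\hat\beta^{[-i]})=n\Lambda\hat\beta .
\]
A leave-subject-out residual behaves like the residual of a new subject. So the weight that determines what is being estimated is $W_i^{-1}(I-A_{ii})$. Under working independence this weight is $I-A_{ii}$, whose off-diagonal entries pair the covariates at one visit with the error at another. This is the pairing that Pepe and Anderson warned against. Under \eqref{cal} the weight is the identity, and
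\[
\sum_{i=1}^nX_i^T(y_i-X_i\hat\beta^{[-i]})=n\Lambda\hat\beta .
\]
The argument is incomplete, because $\hat\beta^{[-i]}$ now depends on $X_i$ through all the other $W_j$. The proofs measure that dependence.

\subsection{Target of estimation}

Put $\Gamma=E(X_1^TX_1)$, assume that $\Gamma+\Lambda$ is invertible, and define
\[
\beta=(\Gamma+\Lambda)^{-1}E(X_1^Ty_1),\qquad
\eps_i=y_i-X_i\beta,\qquad
\nu=\max\bigl[1,\tr\{\Gamma(\Gamma+\Lambda)^{-1}\}\bigr].
\]
Thus $\beta$ minimizes $E|y_1-X_1\beta|^2+\beta^T\Lambda\beta$, and $\nu$ is the effective number of degrees of freedom. If $\Lambda=0$, then $\nu=p$, and $\beta$ is the coefficient of the marginal model whenever that model holds. With a penalty, $p$ may exceed $n$.

Fix a nonrandom $v$, normalized so that $v^T(\Gamma+\Lambda)^{-1}v=1$, and let
\[
T=\sqrt n\,v^T(\hat\beta-\beta),\qquad
T_0=\frac1{\sqrt n}\sum_{i=1}^nv^T(\Gamma+\Lambda)^{-1}(X_i^T\eps_i-\Lambda\beta),\qquad
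s^2=\Var(T_0).
\]
The terms of $T_0$ are independent and centered. For fixed $p$, $T_0$ is the usual linear approximation to the working independence estimator.

\subsection{Regularity conditions}

The law of $Z_1$ and the quantities $p$, $\Lambda$ and $v$ may depend on $n$. The integer $m$ and the constant $\kappa$ below do not. The sub-Gaussian norm is denoted by $\|\cdot\|_{\psi_2}$.

\begin{description}
\item[\normalfont\textit{Condition} 1.] $\|X_{1j}^Tw\|_{\psi_2}\le\kappa(w^T\Gamma w)^{1/2}$ for all $j\le m$ and $w\in\mathbb R^p$, and $E|\eps_1|^4\le\kappa$.
\item[\normalfont\textit{Condition} 2.] $\|\,|\eps_1|\,\|_{\psi_2}\le\kappa$ and $s\ge1/\kappa$.
\item[\normalfont\textit{Condition} 3.] There are a subject-level variable $U_1$, possibly unobserved or constant, and numbers $a_n\to0$ such that $E(\eps_1\mid U_1)=0$ and, for almost every value of $U_1$,
\[
\Var\bigl[F\{X_1(\Gamma+\Lambda)^{-1/2}\}\bigm|U_1\bigr]\le na_n
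\]
for all functions $F$ that are 1-Lipschitz in the Frobenius norm.
\end{description}

The main theorem uses only Condition 1, which restricts tails and leaves the dependence between $\eps_i$ and $X_i$ free. The entries of $X_i$ need not be independent, and quadratic forms in $X_i$ need not concentrate. The condition does exclude an unpenalized B-spline basis with a growing number of knots, for which $\kappa$ would grow.

Condition 2 is used for the limiting distribution. Condition 3 is used only to center that limit when $\nu/n$ does not tend to zero. Its variance bound always holds with $\nu$ on the right when $U_1$ is constant, so it asks only for some improvement on this trivial bound. By the Gaussian Poincar\'e inequality, the variance is $O(1)$ if the standardized $X_1$ is, given $U_1$, a uniformly Lipschitz image of a standard Gaussian vector. Taking $U_1$ to be the set of attended visits accommodates unbalanced data with noninformative visits.

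\subsection{An example: a lagged response and many baseline covariates}

Let $m=2$ and $\Lambda=0$. Let $y_{i0},y_{i1},y_{i2}$ and the entries of $B_i\in\mathbb R^{p-1}$ be independent standard normal variables. Consider two designs, indexed by a sign:
\[
y_i=(y_{i1},y_{i2})^T,\qquad X_{i1}^T=(y_{i0},B_i^T),\qquad X_{i2}^T=(y_{i1},\pm B_i^T).
\]
With the plus sign, this is a transition model adjusted for baseline covariates. In both designs the marginal model holds with $\beta=0$, the errors are independent, and Conditions 1--3 hold.

\begin{theorem}\label{thm:fail}
Let $\gamma=(p-1)/n\le1/2$, and let all subjects have the same working correlation matrix, with nonrandom off-diagonal entry $\rho=\rho_n\in(-1,1)$. Then the estimated coefficient of the lagged response satisfies
\[
\hat\beta_1=\frac{-\rho\mp\gamma(1\mp\rho)/2}{2-\gamma(1\mp\rho)}+O_p(n^{-1/2}).
\]
For every $\rho$, the first term has absolute value at least $\gamma/4$ in one of the two designs.
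\end{theorem}

In the transition model, working independence has bias $-\gamma/(4-2\gamma)$, although independence is the true correlation structure.

\subsection{Root-$n$ estimation and asymptotic normality}

From now on, $\hat\beta$ is the estimator \eqref{est} with the solution of \eqref{cal} given by Lemma~\ref{lem:comp} below. It may be defined arbitrarily when the hypothesis of that lemma fails. The positive constants $\gamma_0$, $c$ and $C$ depend only on $m$ and $\kappa$.

\begin{theorem}\label{thm:main}
There are constants $\gamma_0,c,C$ with the following property. If Condition 1 holds and $\nu\le\gamma_0n$, then there is an event $\cG$, determined by the covariates, such that $P(\cG)\ge1-Ce^{-cn}$, Lemma~\ref{lem:comp} applies on $\cG$, and
\[
E\{(T-T_0)^2\,1_{\cG}\}\le C\nu/n .
\]
In particular, $v^T(\hat\beta-\beta)=O_p(n^{-1/2})$, and $T=T_0+o_p(1)$ if $\nu=o(n)$. If $\Lambda=0$, then also $|E(T1_{\cG})|\le C(p/n)^{3/2}$.
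\end{theorem}

Without a penalty, calibration thus reduces the worst-case bias of a contrast from order $p/n$ to at most order $p^{3/2}/n^2$. No logarithmic factor is lost in the range of $p$.

When $\nu$ is proportional to $n$, the difference $T-T_0$ contributes to the limiting distribution. Let $\hat\beta^{(i)}$ be the calibrated estimator computed from the subjects other than $i$, with the same penalty $n\Lambda$. It differs from $\hat\beta^{[-i]}$ in that \eqref{cal} is solved again. The jackknife estimate of the variance of $T$ is
\[
\hat\sigma^2=n\sum_{i=1}^n\Bigl(v^T\hat\beta^{(i)}-\frac1n\sum_{k=1}^nv^T\hat\beta^{(k)}\Bigr)^2 .
\]

\begin{theorem}\label{thm:clt}
There are constants $\gamma_0,C$ such that, under Conditions 1 and 2 and for $\nu\le\gamma_0n$, as $n\to\infty$,
\[
(T-\mu_n)/\sigma_n\to N(0,1)\ \text{in distribution},\qquad \hat\sigma=\tau_n+o_p(1),
\]
where the nonrandom numbers $\mu_n,\sigma_n,\tau_n$ satisfy $\liminf\sigma_n>0$ and
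\[
|\mu_n|\le C(\nu/n)^{3/2},\qquad \sigma_n\le\tau_n,\qquad
|\sigma_n-s|+|\tau_n-s|\le C(\nu/n)^{1/2}+o(1).
\]
If Condition 3 also holds, then $\mu_n\to0$.
\end{theorem}

Consider the interval $v^T\hat\beta\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ under the hypotheses of this theorem. Its coverage tends to $1-\alpha$ if $\nu=o(n)$, and it is at least $1-\alpha-o(1)$ under Condition 3. Without either, the coverage is at least $1-\alpha-C(\nu/n)^3-o(1)$, because $P\{|N(\mu,1)|\le z\}$ is an even function of $\mu$ with a bounded second derivative.

\begin{remark}
The range $p=o(n)$ for the linear expansion cannot be enlarged by any estimator. Take $m=1$, $\Lambda=0$, and independent standard normal covariates and errors. Least squares is then minimax for $v^T\beta$, with risk $1/(n-p-1)$, while $ET_0^2=1$. Hence $\sup_\beta E(T-T_0)^2\to0$ forces $p/n\to0$.
\end{remark}

\begin{remark}
Any working covariance $V_i$ that is a fixed function of the data of subject $i$ can be calibrated in the same way, by solving $W_i=\{I-A_{ii}(W)\}V_i$. This is \eqref{cal} for the data $(V_i^{-1/2}X_i,V_i^{-1/2}y_i)$. If these data satisfy the conditions, the theorems apply to the root of $E\{X_1^TV_1^{-1}(y_1-X_1\beta)\}=\Lambda\beta$.
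\end{remark}

\begin{remark}
The constant $\gamma_0$ produced by the proofs is small, and we do not determine the largest admissible ratio $\nu/n$. The theorems concern nonrandom penalty parameters and do not cover their selection from the data.
\end{remark}

\section{Efficient computation}\label{sec:comp}

Write $Q_i=W_i^{-1}$ and regard $G$ as a function of $Q=(Q_1,\ldots,Q_n)$. Multiplying \eqref{cal} on the left by $Q_i$ gives the equivalent system
\begin{equation}\label{fix}
Q_i=\Phi_i(Q):=I+Q_iX_iG(Q)^{-1}X_i^TQ_i,\qquad i=1,\ldots,n.
\end{equation}
Let $G_0=\sum_iX_i^TX_i+n\Lambda$ and $G_{-i}=G-X_i^TQ_iX_i$.

\begin{lem}\label{lem:comp}
Suppose that $G_0$ is invertible and $\ell=\max_i\|X_iG_0^{-1}X_i^T\|<1/8$. Then $\Phi$ maps the set $\{Q:I\le Q_i\le2I\text{ for all }i\}$ into itself and is a contraction there, with factor $8\ell$ in the norm $\max_i\|Q_i\|$. At its unique fixed point in this set,
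\begin{gather}
G^{-1}X_i^TQ_i=G_{-i}^{-1}X_i^T,\qquad
G^{-1}=G_{-i}^{-1}-G_{-i}^{-1}X_i^TX_iG_{-i}^{-1},\label{id1}\\
\hat\beta-\hat\beta^{[-i]}=G_{-i}^{-1}X_i^T(y_i-X_i\hat\beta^{[-i]}).\label{id2}
\end{gather}
\end{lem}

The hypothesis can be checked from the working independence fit. Iterating $\Phi$ from $Q_i=I$ then converges geometrically, and each step costs about as much as one weighted least squares fit. By \eqref{short}, the exact LsoCV score at the calibrated $W$ is $n^{-1}\sum_i|Q_i(y_i-X_i\hat\beta)|^2$, so it needs no further inversion. The jackknife requires $n$ further calibrations, each of which can be started from the full-sample solution.

\appendix
\section*{Appendix: Technical proofs}
\setcounter{section}{1}\setcounter{lem}{0}

We begin with the short proofs of Theorem~\ref{thm:fail} and Lemma~\ref{lem:comp}. Lemmas~\ref{lem:sum}--\ref{lem:ud} then lead to Theorem~\ref{thm:main}, and Lemma~\ref{lem:infl} leads to Theorem~\ref{thm:clt}.

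\begin{proof}[Proof of Theorem~\ref{thm:fail}]
The inverse working correlation is proportional to the matrix $Q$ with unit diagonal and off-diagonal entry $-\rho$. The vector $e=(1,\pm1)^T/\sqrt2$ is an eigenvector of $Q$ with eigenvalue $q=1\mp\rho$. Let $\Pi$ be the projection onto the column space of $(B_1,\ldots,B_n)^T$. It has rank $p-1$ almost surely and is independent of all $y_{ij}$. Stack the vectors $(y_{i0},y_{i1})^T$ into $z$ and the $y_i$ into $y$. Eliminating the baseline coefficients gives
\[
\hat\beta_1=\frac{z^TMy}{z^TMz},\qquad M=I_n\otimes Q-q\,\Pi\otimes ee^T,\qquad\|M\|\le2 .
\]
Given $\Pi$, the numerator has mean $n(-\rho\mp\gamma q/2)$ and the denominator has mean $n(2-\gamma q)\in[n,2n]$. Both are quadratic forms of bounded norm in $3n$ independent standard normal variables, so both have variance $O(n)$. This proves the expansion. The two values of $-\rho\mp\gamma(1\mp\rho)/2$ differ by $\gamma$, which proves the last claim.
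\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
After a linear change of coefficients, $G_0=I$. Let $Q,Q^*$ lie in the stated set and put $\delta=\max_i\|Q_i-Q_i^*\|$. Then $G(Q)\ge I$ and $\|G(Q)-G(Q^*)\|\le\delta$. Hence $X_iG(Q)^{-1}X_i^T$ has norm at most $\ell$, and it changes by at most $\ell\delta$ when $Q$ is replaced by $Q^*$. It follows that $I\le\Phi_i(Q)\le(1+4\ell)I$ and $\|\Phi_i(Q)-\Phi_i(Q^*)\|\le(2+2+4)\ell\delta$.

Since $G_{-i}\ge(1-\ell)I$, we may put $\Delta_i=X_iG_{-i}^{-1}X_i^T$. The Woodbury identity gives
\[
G^{-1}X_i^TQ_i=G_{-i}^{-1}X_i^T(W_i+\Delta_i)^{-1},\qquad I-A_{ii}=W_i(W_i+\Delta_i)^{-1}.
\]
So \eqref{cal} says that $W_i+\Delta_i=I$, and the first identity in \eqref{id1} follows. To obtain the other two, insert it into $G_{-i}^{-1}-G^{-1}=G^{-1}X_i^TQ_iX_iG_{-i}^{-1}$ and $\hat\beta-\hat\beta^{[-i]}=G^{-1}X_i^TQ_i(y_i-X_i\hat\beta^{[-i]})$.
\end{proof}

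\paragraph{Notation.}
Replacing $X_i$ by $X_i(\Gamma+\Lambda)^{-1/2}$, and transforming $\beta$, $\Lambda$ and $v$ accordingly, changes neither $W$ nor $T$ nor $T_0$. So we assume that $\Gamma+\Lambda=I$, $|v|=1$ and $\tr\Gamma\le\nu$. Put
\begin{gather*}
x_i=X_i/\sqrt n,\qquad H_i=X_i^TX_i,\qquad \xi_i=X_i^T\eps_i,\\
R=nG^{-1},\qquad u=Rv,\qquad d=\hat\beta-\beta,\qquad r_i=\eps_i-X_id .
\end{gather*}
Then $E\xi_i=\Lambda\beta$ and
\begin{equation}\label{d}
d=R\Bigl(\frac1n\sum_iX_i^TQ_i\eps_i-\Lambda\beta\Bigr).
\end{equation}
For a sequence $a=(a_j)$ of vectors or matrices indexed by subjects, let $|a|_q=(n^{-1}\sum_j\|a_j\|^q)^{1/q}$ and $|a|_\infty=\max_j\|a_j\|$. We write $Xw$ for the sequence $(X_jw)_j$.

For a nonrandom $a>0$, $Y=O_*(a)$ means that $(E\|Y\|^q)^{1/q}\le C_qa$ for every finite $q$. We write $Y\prec a$, or $Y=O_\prec(a)$, if $Y=O_*(n^\theta a)$ for every $\theta>0$. All such bounds are uniform in the subject indices. They can be multiplied, they survive conditional expectation, and $\prec$ survives a maximum over subjects. Condition 1 gives $\|X_k\|=O_*(\sqrt\nu)$ and $|\Lambda\beta|\le C$. For a random vector $w$ independent of $Z_k$, it also gives
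\begin{equation}\label{iso}
w=O_*(a)\ \Longrightarrow\ X_kw=O_*(a),\qquad\quad E(w^T\xi_k)^2\le CE|w|^2 .
\end{equation}
The implication extends column by column to $p\times m$ matrices $w$.

\paragraph{Good events.}
We use two standard consequences of Condition 1. For $1\le t\le n$ and $\nu\le n$, each of the bounds
\[
\|X_1\|^2\le C(\nu+t),\qquad \Bigl\|\frac1n\sum_iH_i-\Gamma\Bigr\|\le C\Bigl(\frac{\nu+t}n\Bigr)^{1/2}
\]
holds with probability at least $1-Ce^{-t}$. The first follows from Hsu, Kakade and Zhang (2012), applied to each centered row. The second follows from Dirksen (2015, Theorem 5.5), applied to each of the $m$ rows. There the chaining functional of the unit sphere in the metric $|\Gamma^{1/2}(w-w^*)|$ is at most $C\sqrt\nu$, by the majorizing measure theorem.

Let $\eta=1/(32m)$ and
\[
\cG=\Bigl\{\max_j\|x_j\|^2\le\eta,\quad\Bigl\|\sum_jx_j^Tx_j-\Gamma\Bigr\|\le\tfrac12\Bigr\}.
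\]
Taking $t=\gamma_0n$ with $\gamma_0$ small gives $P(\cG^c)\le Ce^{-cn}$. On $\cG$, Lemma~\ref{lem:comp} applies with $\ell\le2\eta\le1/16$, and
\begin{equation}\label{frame}
\|R\|\le2,\quad |Xw|_2\le C|w|,\quad \Bigl|\frac1n\sum_jX_j^Ta_j\Bigr|\le C|a|_2,\quad \Bigl\|\sum_jx_j^Tt_jx_j\Bigr\|\le C|t|_\infty
\end{equation}
for all vectors $w$, $a_j$ and $m\times m$ matrices $t_j$. Off $\cG$ we set $Q_j=I$, $R=0$ and $d=0$. From now on $T$ means $\sqrt n\,v^Td$.

We make the same definitions after deleting up to three subjects, keeping the divisor $n$ and the matrix $\Lambda$, and solving \eqref{cal} again. Superscripts $(k)$ and $(kl)$ name the deleted subjects. These quantities do not depend on the deleted subjects, and their good events obey the same probability bound. The lemmas below are stated for the full sample and hold with the same proofs for the reduced samples.

When $k$ is fixed, a prime abbreviates the superscript $(k)$. A tilde denotes deletion of subject $k$ with the other weights unchanged:
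\[
\tilde R=nG_{-k}^{-1},\qquad\tilde u=\tilde Rv,\qquad\tilde d=\hat\beta^{[-k]}-\beta .
\]
These are set to zero off $\cG\cap\cG'$, and $\|\tilde R\|\le2$. Identities and bounds written with $O(\cdot)$ are asserted on the intersection of the good events involved. Every variable below is bounded by a polynomial in $n$, the $\|X_j\|$ and the $|\eps_j|$, and in the proof of Theorem~\ref{thm:main} this polynomial has degree one in the $|\eps_j|$. By H\"older's inequality, the bad events therefore change the moments that we compute by exponentially small amounts, which we absorb without comment.

\begin{lem}\label{lem:sum}
Let $F^{(k)}$ and $F^{(kl)}$ be random functions constructed symmetrically from the subjects other than those in the superscript. Suppose that each has mean zero under the law of one subject. Then
\[
E\Bigl\{\frac1{\sqrt n}\sum_kF^{(k)}(Z_k)\Bigr\}^2\le E\{F^{(1)}(Z_1)\}^2+nE\{F^{(1)}(Z_1)-F^{(12)}(Z_1)\}^2 .
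\]
\end{lem}

\begin{proof}
Integrating over $Z_1$ or over $Z_2$ shows that
\[
E\{F^{(1)}(Z_1)F^{(2)}(Z_2)\}=E\bigl[\{F^{(1)}(Z_1)-F^{(12)}(Z_1)\}\{F^{(2)}(Z_2)-F^{(12)}(Z_2)\}\bigr].
\]
Now use the Cauchy--Schwarz inequality and exchangeability.
\end{proof}

We next describe how the calibrated weights react to one subject. Put $h_{jl}=x_jRx_l^T$. On sequences $t$ of symmetric $m\times m$ matrices, define
\[
(\cL t)_j=t_jh_{jj}Q_j+Q_jh_{jj}t_j-Q_j\Bigl(\sum_lh_{jl}t_lh_{lj}\Bigr)Q_j .
\]
We have $\|h_{jj}\|\le2\eta$. Since $\sum_lx_l^Tx_l\le R^{-1}$, we also have $\sum_l\|h_{jl}\|^2\le\tr h_{jj}\le2m\eta$. The array $\|h_{jl}\|^2$ is symmetric, so Schur's test shows that $\cL$ has norm at most $8\eta+8m\eta\le1/2$ for each of the norms $|\cdot|_q$, $1\le q\le\infty$. Therefore the linear map
\[
\cT b=-(I-\cL)^{-1}(Q_jb_jQ_j)_j\qquad\text{satisfies}\qquad|\cT b|_q\le8|b|_q .
\]
For a symmetric $p\times p$ matrix $B$, let $b(B)=(x_jRBRx_j^T)_j$.

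\begin{lem}\label{lem:weights}
Fix $k$. Let $\delta_j=Q_j-Q_j'$ for $j\ne k$, and let $\omega=\max_{j\ne k}\|x_jR'x_k^T\|^2$. Then $\omega\prec\nu/n^2$ and
\begin{gather}
|\delta|_\infty\le16\omega,\qquad\tilde R=R'+O(\omega),\qquad R=R'-R'x_k^Tx_kR'+O(\omega),\label{w1}\\
|n\delta-\cT'b'(H_k)|_\infty\le Cn\omega^{3/2}.\label{w2}
\end{gather}
Moreover, $|\delta|_q=O_*(\nu/n^2)$ for every finite $q$.
\end{lem}

\begin{proof}
By \eqref{iso}, $x_jR'x_k^T=O_*(\sqrt\nu/n)$. So $\omega\prec\nu/n^2$ and $b'(H_k)_j=O_*(\nu/n)$. Also $\omega\le1$ on the good events.

Let $\hat\Phi$ be the map \eqref{fix} for the subjects $j\ne k$, with $\Lambda$ replaced by $\Lambda+x_k^TQ_kx_k$. Its fixed point is $(Q_j)_{j\ne k}$, and by Lemma~\ref{lem:comp} it contracts by a factor of $1/2$. Hence $|\delta|_\infty\le2|\hat\Phi(Q')-Q'|_\infty$. Adding $x_k^TQ_kx_k$ to $(R')^{-1}$ decreases its inverse by
\[
R'x_k^T(W_k+x_kR'x_k^T)^{-1}x_kR'\le2R'x_k^Tx_kR' .
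\]
So $|\hat\Phi(Q')-Q'|_\infty\le8\omega$, which proves the first bound in \eqref{w1}. The matrix
\[
D=\sum_{j\ne k}x_j^T\delta_jx_j=\tilde R^{-1}-(R')^{-1}
\]
is $O(\omega)$ by \eqref{frame}, and thus $\tilde R=R'-R'DR'+O(\omega^2)$. By \eqref{id1}, $R=\tilde R-\tilde Rx_k^Tx_k\tilde R$. This proves the rest of \eqref{w1}. Since $x_j\tilde Rx_k^T=x_jR'x_k^T+O(\omega)$, it also gives
\[
h_{jj}-h_{jj}'=-\sum_{l\ne k}h_{jl}'\delta_lh_{lj}'-n^{-1}b'(H_k)_j+O(\omega^{3/2}),\qquad j\ne k,
\]
and in particular $h_{jj}-h_{jj}'=O(\omega)$. Subtracting $Q_j'=I+Q_j'h_{jj}'Q_j'$ from $Q_j=I+Q_jh_{jj}Q_j$, we obtain
\[
\delta_j=(\cL'\delta)_j-n^{-1}Q_j'b'(H_k)_jQ_j'+O(\omega^{3/2}).
\]
Inverting $I-\cL'$ proves \eqref{w2}. Finally, $|\cT'b'(H_k)|_q=O_*(\nu/n)$ and $\omega^{3/2}\prec(\nu/n^2)n^{-1/2}$, which gives the last claim.
\end{proof}

\begin{lem}\label{lem:ud}
Under Condition 1,
\begin{gather}
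u-u'=-n^{-1}R'X_k^TX_ku'+O_\prec(\nu/n^2),\quad u-u'=O_*(\sqrt\nu/n),\quad X_ku=O_*(1),\label{u1}\\
\tilde u-u'=-\frac1n\tilde R\sum_{j\ne k}X_j^T\delta_jX_ju'=O_*(\nu/n^2).\label{u2}
\end{gather}
If Condition 2 also holds, then $d=O_*(1)$ and
\begin{gather}
\tilde d-d'=\frac1n\tilde R\sum_{j\ne k}X_j^T\delta_jr_j'\prec\nu/n^2,\label{d1}\\
d-d'=n^{-1}R'X_k^T(\eps_k-X_kd')+O_\prec(\nu/n^2),\quad d-d'=O_*(\sqrt\nu/n),\quad r_k=O_*(1).\label{d2}
\end{gather}
\end{lem}

\begin{proof}
The expansion in \eqref{u1} is \eqref{w1} applied to $v$. Since $X_ku'=O_*(1)$ by \eqref{iso} and $\|X_k\|=O_*(\sqrt\nu)$, the other two claims in \eqref{u1} follow in turn. The identity in \eqref{u2} is $\tilde R-R'=-\tilde RDR'$ applied to $v$. By \eqref{frame}, its right side has norm at most $C|\delta|_4|Xu'|_4$. Applying \eqref{u1} to the sample without $k$ gives $|Xu'|_4=O_*(1)$, and Lemma~\ref{lem:weights} bounds $|\delta|_4$.

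By \eqref{d} and \eqref{frame}, $|d|\le C(1+|\eps|_2)$. So $d$, $d'$ and $|r'|_2$ are $O_*(1)$. Subtracting the normal equations for $\tilde d$ and $d'$ gives the identity in \eqref{d1}, whose right side has norm at most $C\omega|r'|_2$. By \eqref{id2},
\begin{equation}\label{d3}
d-\tilde d=n^{-1}\tilde RX_k^T(\eps_k-X_k\tilde d).
\end{equation}
Replacing tildes by primes costs $O_\prec(\nu/n^2)$. This is the expansion in \eqref{d2}, and its consequences follow as for $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\tilde u_k$ for $\tilde u$ when subject $k$ is deleted. By \eqref{id1}, $Q_kX_ku=X_k\tilde u_k$. So \eqref{d} gives $T=T_1+T_2+T_3$, where
\begin{gather*}
T_1=\frac1{\sqrt n}\sum_k(u^{(k)})^T(\xi_k-\Lambda\beta),\qquad
T_2=\frac1{\sqrt n}\sum_k(\tilde u_k-u^{(k)})^TX_k^T\eps_k,\\
T_3=\frac1{\sqrt n}\sum_k(u^{(k)}-u)^T\Lambda\beta .
\end{gather*}
By \eqref{u1}, \eqref{u2} and the inequalities of Minkowski and H\"older,
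\begin{equation}\label{T23}
(ET_2^2)^{1/2}\le C\sqrt n\cdot\frac\nu{n^2}\cdot\sqrt\nu=C(\nu/n)^{3/2},\qquad ET_3^2\le C\nu/n .
\end{equation}
Lemma~\ref{lem:sum} and \eqref{iso} give
\[
E(T_1-T_0)^2\le CE|u^{(1)}-v|^2+CnE|u^{(1)}-u^{(12)}|^2 .
\]
The last term is at most $C\nu/n$ by \eqref{u1}.

For the first term we use the inequality of Efron and Stein (1981), in the form $E|Y-EY|^2\le\sum_lE|Y-Y_l|^2$, where $Y_l$ is any variable that does not depend on $Z_l$. With \eqref{u1} it gives $E|u^{(1)}-Eu^{(1)}|^2\le C\nu/n$. To locate the mean, note that
\[
v=R^{-1}u=\frac1n\sum_kX_k^TQ_kX_ku+\Lambda u=\frac1n\sum_kH_k\tilde u_k+\Lambda u .
\]
Since $E(H_1u^{(1)})=\Gamma Eu^{(1)}$ and $\Gamma+\Lambda=I$, taking expectations yields
\[
|v-Eu^{(1)}|\le E\{\|H_1\|\,|\tilde u_1-u^{(1)}|\}+E|u-u^{(1)}|+Ce^{-cn}\le C(\nu/n)^2+C\sqrt\nu/n .
\]
Hence
\begin{equation}\label{uv}
E|u^{(1)}-v|^2\le C\nu/n,
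\end{equation}
and so $E(T-T_0)^2\le C\nu/n$. The rate follows because $ET_0^2\le C$. Finally, $ET_1=0$, and $T_3=0$ if $\Lambda=0$, so \eqref{T23} gives the bound on the bias.
\end{proof}

From here on, Conditions 1 and 2 are in force. Let $Z_0$ be a further independent subject and let $P_0$ be its law. For functions of one subject, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2(P_0)$. For $z=(X,y)$ and $\eps=y-X\beta$, define the random function
\[
\Psi(z)=u^TX^T(\eps-Xd)+\zeta(X^TX),\qquad
\zeta(B)=\frac1n\sum_j(X_ju)^T\{\cT b(B)\}_j\,r_j .
\]
The first term describes the direct effect of adding a subject, and $\zeta$ describes its effect through the weights of the others. Since $b(H_0)_j=O_*(\nu/n)$, H\"older's inequality and Lemma~\ref{lem:ud} give
\begin{equation}\label{size}
\zeta(H_0)=O_*(\nu/n),\qquad\Psi(Z_0)=O_*(1).
\end{equation}

\begin{lem}\label{lem:infl}
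Fix $k$. Let $\psi\in L^2(P_0)$ be a random function determined by the subjects other than $k$, with $\|\psi\|=O_*(1)$. Then
\begin{enumerate}
\item[\textup{(a)}] $nv^T(d-d')-\Psi'(Z_k)\prec n^{-1/2}$;
\item[\textup{(b)}] $\Psi(Z_0)-\Psi'(Z_0)\prec n^{-1/2}$;
\item[\textup{(c)}] $\langle\Psi-\Psi',\psi\rangle\prec n^{-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \eqref{d1} and \eqref{d3},
\[
nv^T(d-d')=(X_k\tilde u)^T(\eps_k-X_k\tilde d)+\sum_{j\ne k}(X_j\tilde u)^T\delta_jr_j' .
\]
Each of $\tilde u-u'$, $\tilde d-d'$ and $|\delta|_\infty$ is $O_\prec(1/n)$, so replacing tildes by primes costs $O_\prec(n^{-1/2})$. By \eqref{w2}, replacing $\delta$ by $n^{-1}\cT'b'(H_k)$ costs the same. The result is $\Psi'(Z_k)$.

For (b) and (c) we need two estimates. Let a vector $\alpha$ and a symmetric matrix $K$ be determined by subjects other than $k$, possibly including $Z_0$, with $|\alpha|+\|K\|\prec1$. First,
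\begin{equation}\label{star1}
\max_{j\ne k}\|x_j(RKR-R'KR')x_j^T\|\prec1/n .
\end{equation}
Indeed, after we substitute \eqref{w1}, every term is either $O(\omega\|K\|)$ or contains two factors of the form $x_kR'x_j^T$ or $x_kR'KR'x_j^T$, up to transposition. Each such factor is $O_\prec(n^{-1/2})$ by \eqref{iso}. Second,
\begin{equation}\label{star2}
u^T(\alpha-Kd)-(u')^T(\alpha-Kd')\prec1/n .
\end{equation}
The left side equals $(u-u')^T(\alpha-Kd')-(Ku')^T(d-d')-(u-u')^TK(d-d')$. The last term is $O_\prec(1/n)$ by Lemma~\ref{lem:ud}. So are the first two, by the expansions in \eqref{u1} and \eqref{d2}, because $X_kR'w\prec1$ for $w=\alpha-Kd'$ and for $w=Ku'$.

In case (b), take $B=H_0$ and $e_n=n^{-1/2}$. In case (c), take $B=\int\psi(z)X^TX\,dP_0(z)$ and $e_n=n^{-1}$; here $\|B\|\le C\|\psi\|$ by Condition 1. Put $b=b(B)$ and $b'=b'(B)$. In both cases
\[
|b|_\infty+|b'|_\infty\prec1,\qquad\max_{j\ne k}\|b_j-b_j'\|\prec e_n .
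\]
In case (c) this follows from \eqref{star1}. In case (b) it follows from $x_jRX_0^T\prec1$, $x_jR'X_0^T\prec1$ and
\[
x_j(R-R')X_0^T=-(x_jR'x_k^T)(x_kR'X_0^T)+O(\omega\|X_0\|)\prec n^{-1/2}.
\]

Let $t=\cT b$ and $t'=\cT'b'$, so that $|t|_\infty+|t'|_\infty\prec1$. Put
\[
K=\sum_{j\ne k}x_j^Tt_j'x_j,\qquad\alpha=\frac1n\sum_{j\ne k}X_j^Tt_j'\eps_j .
\]
These do not depend on $Z_k$, and they are $O_\prec(1)$ by \eqref{frame}. The equations that define $t$ are
\[
t_j=t_jh_{jj}Q_j+Q_jh_{jj}t_j-Q_j\Bigl\{b_j+x_jR\Bigl(\sum_lx_l^Tt_lx_l\Bigr)Rx_j^T\Bigr\}Q_j,
\]
and $t'$ satisfies their primed versions. Let $\bar t_k=t_k$ and $\bar t_j=t_j'$ for $j\ne k$. By Lemma~\ref{lem:weights}, $Q_j-Q_j'$, $h_{jj}-h_{jj}'$ and $\|h_{jk}\|^2$ are $O_\prec(1/n)$ for $j\ne k$. Together with \eqref{star1}, this shows that $\bar t$ satisfies each equation with $j\ne k$ up to an error $O_\prec(e_n)$. Since $t-\bar t$ vanishes at $k$ and $\cL$ has norm at most $1/2$, we conclude that $|t-\bar t|_\infty\prec e_n$.

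In the sum that defines $\zeta(B)$, drop the term $j=k$, which is $O_\prec(1/n)$, and replace $t_j$ by $t_j'$. This gives
\[
\zeta(B)=u^T(\alpha-Kd)+O_\prec(e_n),\qquad\text{whereas}\qquad\zeta'(B)=(u')^T(\alpha-Kd').
\]
By \eqref{star2}, $\zeta(B)-\zeta'(B)\prec e_n$. Since $\zeta$ is linear in $B$, this settles the second term of $\Psi$ in both (b) and (c).

For the first term of $\Psi$, (b) follows from Lemma~\ref{lem:ud} and \eqref{iso} applied to $Z_0$. Part (c) is \eqref{star2} with $\alpha=\int\psi(z)X^T\eps\,dP_0(z)$ and $K=B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\emph{Step 1: normality.}
Let $E_k$ denote conditional expectation given $Z_1,\ldots,Z_k$. Let $\varphi=\Psi-\int\Psi\,dP_0$, and define
\[
\psi_k=E_{k-1}\varphi^{(k)},\qquad\sigma_n^2=\frac1n\sum_kE\|\psi_k\|^2,\qquad\tau_n^2=E\|\varphi^{(n)}\|^2 .
\]
Jensen's inequality and exchangeability give $\sigma_n\le\tau_n$. The operator $E_k-E_{k-1}$ annihilates $d^{(k)}$, so Lemma~\ref{lem:infl}(a) gives
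\[
(E_k-E_{k-1})T=n^{-1/2}\psi_k(Z_k)+O_\prec(1/n).
\]
The remainders are martingale differences, hence orthogonal. Therefore
\begin{equation}\label{mart}
E\Bigl\{T-ET-\frac1{\sqrt n}\sum_k\psi_k(Z_k)\Bigr\}^2\to0 .
\end{equation}
In particular $\Var T=\sigma_n^2+o(1)$. As $E(T-T_0)^2\le C\nu/n$, we get $|\sigma_n-s|\le C(\nu/n)^{1/2}+o(1)$. For $\gamma_0$ small, Condition 2 then gives $\liminf\sigma_n>0$.

The conditional variance of $\psi_k(Z_k)$ is $\|\psi_k\|^2$, a function of $Z_1,\ldots,Z_{k-1}$. For $l<k$ put $\psi_{kl}=E_{k-1}\varphi^{(kl)}$. This function is centered and does not depend on $Z_l$. Apply Lemma~\ref{lem:infl}(b) and (c) to the deletion of $l$ from the sample without $k$. This gives
\[
\|\psi_k\|^2-\|\psi_{kl}\|^2=2E_{k-1}\langle\Psi^{(k)}-\Psi^{(kl)},\psi_{kl}\rangle+\|\psi_k-\psi_{kl}\|^2\prec1/n .
\]
By the Efron--Stein inequality,
\begin{equation}\label{conc}
\max_k\Var(\|\psi_k\|^2)\to0 .
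\end{equation}
So $n^{-1}\sum_k\|\psi_k\|^2=\sigma_n^2+o_p(1)$. Also $n^{-2}\sum_kE\psi_k(Z_k)^4\le C/n$ by \eqref{size}. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and \eqref{mart} show that $(T-ET)/\sigma_n$ is asymptotically standard normal.

Put $\mu_n=ET_2$, so that $|\mu_n|\le C(\nu/n)^{3/2}$ by \eqref{T23}. We have $ET_1=0$, and \eqref{star2} with $\alpha=\Lambda\beta$ and $K=0$ gives $T_3\prec n^{-1/2}$. Hence $ET=\mu_n+o(1)$.

\emph{Step 2: the jackknife.}
On the good events, $\hat\sigma^2$ is the empirical variance of the numbers $nv^T(d-d^{(k)})$. By Lemma~\ref{lem:infl}(a), it differs by $o_p(1)$ from the empirical variance of the $\Psi^{(k)}(Z_k)$. For $a=1,2$, apply Lemma~\ref{lem:sum} to the centered versions of $(\Psi^{(k)})^a$ and $(\Psi^{(kl)})^a$. With \eqref{size} and Lemma~\ref{lem:infl}(b), this gives
\[
\frac1n\sum_k\Psi^{(k)}(Z_k)^a=\frac1n\sum_k\int(\Psi^{(k)})^a\,dP_0+o_p(1)=\int(\Psi^{(n)})^a\,dP_0+o_p(1).
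\]
Thus $\hat\sigma^2=\|\varphi^{(n)}\|^2+o_p(1)$. Since $\varphi^{(n)}=\psi_n$, \eqref{conc} gives $\hat\sigma^2=\tau_n^2+o_p(1)$.

By \eqref{d2} and the Efron--Stein inequality, $E|d-Ed|^2\le C\nu/n$. Theorem~\ref{thm:main} holds for every unit vector $v$, so $|Ed|\le Cn^{-1/2}$. Using \eqref{d2} again, $E|d^{(n)}|^2\le C\nu/n$. Together with \eqref{uv} and \eqref{size}, this yields
\[
E\{\Psi^{(n)}(Z_0)-v^T\xi_0\}^2\le C\nu/n,
\]
and therefore $|\tau_n-s|\le C(\nu/n)^{1/2}$.

\emph{Step 3: the shift under Condition 3.}
Take $k=1$. For an $m\times p$ matrix $x$, let $g_j(x)=X_jR'x^T$ for $j\ne1$, and define
\[
f(x)=-\frac1n\sum_{j\ne1}g_j(x)^T\bigl[\cT'\{g_l(x)g_l(x)^T\}_l\bigr]_jX_ju'\in\mathbb R^m .
\]
The function $f$ does not depend on subject 1, and $f(x_1)=O_*(1)$ by H\"older's inequality. Note that $g_j(x_1)g_j(x_1)^T=b'(H_1)_j$. By \eqref{u2}, \eqref{w1} and \eqref{w2},
\[
\sqrt n\,X_1(\tilde u-u')=f(x_1)+O_\prec(n^{-1/2}).
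\]
Hence $\mu_n=E\{\eps_1^Tf(x_1)\}+o(1)$. Let $x_1^*$ be a conditionally independent copy of $x_1$ given $U_1$, with $(U_1,Z_1,x_1^*)$ independent of the other subjects. Since $E(\eps_1\mid U_1)=0$, we may center $f(x_1)$ given $U_1$ and the other subjects. This gives
\[
|\mu_n|\le C\{E|f(x_1)-f(x_1^*)|^2\}^{1/2}+o(1).
\]

Fix $M\ge1$. Let $\mathcal D=\{x:|g(x)|_8\le M\}$ if $|Xu'|_8\le M$, and let $\mathcal D$ be empty otherwise. Markov's inequality gives $P(x_1\notin\mathcal D)\le CM^{-8}$. By \eqref{frame}, $|g(x)-g(x^*)|_2\le C\|x-x^*\|_F$. The function $f$ is trilinear in $g$, and $\cT'$ is bounded for every $|\cdot|_q$. So H\"older's inequality with exponents $2,8,8,8$ shows that $f$ is $CM^3$-Lipschitz on $\mathcal D$. Extend each coordinate of $f$ from $\mathcal D$ to all matrices with the same Lipschitz constant, and apply Condition 3 to the extension. On the event that $x_1$ or $x_1^*$ lies outside $\mathcal D$, use the Cauchy--Schwarz inequality instead. We obtain
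\[
E|f(x_1)-f(x_1^*)|^2\le CM^6a_n+CM^{-4}.
\]
Letting $n\to\infty$ and then $M\to\infty$ proves that $\mu_n\to0$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} \textbf{113} 1350--1361.
\item Chang, W., Kuchibhotla, A. K. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. Preprint.
\item Derezi\'nski, M., Liao, Z., Dobriban, E. and Mahoney, M. W. (2021). Sparse sketches with small inversion bias. In \emph{Conference on Learning Theory}.
\item Dirksen, S. (2015). Tail bounds via generic chaining. \emph{Electron. J. Probab.} \textbf{20}, no.~53.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} \textbf{9} 586--596.
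\item El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} \textbf{110} 14557--14562.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press, New York.
\item Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} \textbf{17}, no.~52.
\item Kline, P., Saggio, R. and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica} \textbf{88} 1859--1898.
\item Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} \textbf{73} 13--22.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. Preprint.
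\item Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. Preprint.
\item Mikusheva, A. and S{\o}lvsten, M. (2025). Linear regression with weak exogeneity. \emph{Quant. Econ.} \textbf{16}.
\item Mikusheva, A., S{\o}lvsten, M. and Jing, B. (2025). Estimation in linear models with clustered data. Preprint.
\item Nickell, S. (1981). Biases in dynamic models with fixed effects. \emph{Econometrica} \textbf{49} 1417--1426.
\item Niu, C., Liao, Z., Ling, Z. and Mahoney, M. W. (2025). Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. In \emph{International Conference on Machine Learning}.
\item Pepe, M. S. and Anderson, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. \emph{Comm. Statist. Simulation Comput.} \textbf{23} 939--951.
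\item Rice, J. A. and Silverman, B. W. (1991). Estimating the mean and covariance structure nonparametrically when the data are curves. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{53} 233--243.
\item Wang, L. (2011). GEE analysis of clustered binary data with diverging number of covariates. \emph{Ann. Statist.} \textbf{39} 389--417.
\item Xu, G. and Huang, J. Z. (2012). Asymptotic optimality and efficient computation of the leave-subject-out cross-validation. \emph{Ann. Statist.} \textbf{40} 3003--3030.
\end{list}

\end{document}
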